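# A Leapfrogging Threshold for Fragments in the Random Dial-a-Ride Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fragment formulations of the dial-a-ride problem (DARP) enumerate the paths between consecutive moments at which a vehicle is empty. Restricted fragments were introduced because "leapfrogging" can make these paths too numerous. We ask when this happens. Customers arrive as a Poisson process of rate $\lambda$ over a growing horizon, with independent attributes, bounded time windows, metric travel times bounded away from zero, and no limit on route duration. With $n$ customers, there are $\Theta(n)$ restricted fragments at every rate. Fragments, in contrast, have a sharp and possibly infinite threshold $\lambda_c$. Below it their number is almost surely $\Theta(n)$. Above it their number is almost surely $n^{\gamma+o(1)}$ for some $\gamma>1$, although its mean is exponential. For a common ride limit $r$ and pickup windows of width $W$, we locate $\lambda_c$ within a factor that tends to one as $W$ grows. We find it exactly when, in addition, the capacity is two, loads are one and travel times are equal. The number of customer sets, which domination cannot reduce, has its own threshold. In the same pickup-window model, this threshold is at least $1/(er)$ for every $W$ and every capacity.

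**Keywords:** vehicle routing • dial-a-ride problem • fragments • probabilistic analysis • phase transition

## 1. Introduction

In the dial-a-ride problem (DARP), capacitated vehicles carry customers from pickup to delivery locations subject to time windows and maximum ride times. Exact methods have mostly used variables indexed by arcs (Cordeau 2006) or by routes (Gschwind and Irnich 2015). Fragment methods lie between the two. They enumerate pieces of routes in advance and let an integer program assemble them, so their success depends on how many pieces there are.

Alyasiry, Forbes, and Bulmer (2019) cut routes wherever the vehicle is empty and called the pieces *fragments*. Under their last in, first out loading rule, the first customer stays on board throughout a fragment, which keeps it short. Rist and Forbes (2021) observed that the DARP has no such safeguard. Customers can *leapfrog*, as in

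$$(p_1,p_2,d_1,p_3,d_2,\ldots,p_k,d_{k-1},d_k),\tag{1}$$

so that the vehicle is never empty although every ride is short. They therefore cut routes into smaller *restricted fragments*. On one instance with 16 customers, they counted 118,885 fragments and 464 restricted fragments.

Later work has had to choose between these objects. Zhao et al. (2024) compare them experimentally and find the counts similar under tight time constraints and far apart under loose ones. Sippel and Forbes (2024) report that fragments cannot be enumerated on the benchmarks for pickup and delivery with time windows. Zhao, Puchinger, and Leus (2026) describe the count as growing exponentially with capacity, window width and ride time. This evidence is empirical, and we know of no theorem that says when fragments outgrow restricted fragments, or by how much. Probabilistic studies of ride sharing (Tachet et al. 2017) concern the share of trips that can be pooled, which is a different quantity.

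We answer this question for random instances with Poisson arrivals, bounded windows, positive service times and no limit on route duration. There are four results.

1. The number of fragments per customer converges to a finite constant below a critical arrival rate $\lambda_c\in(0,\infty]$. Above it, the number of fragments is almost surely $n^{\gamma(\lambda)+o(1)}$ with $\gamma(\lambda)>1$ (Theorem 1).
2. The exponent leaves 1 linearly. If a positive share of the customers make short trips that can leapfrog, it eventually grows exponentially in $\lambda$ (Theorem 2).
3. For pickup windows of width $W$ and a common ride limit $r$, we have $\lambda_cW\to1/\rho$ as $W\to\infty$, where $\rho$ is a growth constant of the problem without windows (Theorem 3). For capacity two, unit loads and equal travel times, we find $\lambda_c$ exactly (Theorem 4).
4. Domination can postpone the transition but, under the short-trip condition, cannot prevent it. In the pickup-window model, the number of customer sets stays linear whenever $\lambda r<1/e$, and the constant $1/e$ is best possible (Theorem 5).

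The exponent $\gamma$ comes from a moment condition of the kind that Kesten (1973) and Goldie (1991) used for random linear recursions. Nyrhinen (2001) obtained related power laws through large deviations. We have no linear recursion in general, because the feasibility of a schedule depends on the whole path, so our proof uses only submultiplicativity. Measuring feasible timings by their volume is an idea from the entropy theory of timed languages (Asarin, Basset, and Degorre 2015).

Section 2 defines the model. Section 3 establishes the threshold and the exponent, and Section 4 locates the threshold. Section 5 treats domination, and Section 6 concludes.

## 2. The Random Dial-a-Ride Problem

Customer $i$ has a pickup location $p_i$, a delivery location $d_i$, a maximum ride time $r_i$, and an integer load between 1 and the capacity $Q$. Each location $v$ has a time window $[e_v,l_v]$. Service times are absorbed into the travel times $t_{uv}$ and the ride times. A *path* is a sequence of distinct locations in which each customer is either absent or picked up and later delivered.

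**Definition 1 (Schedule, Route Path).** A *schedule* for a path $(v_1,\ldots,v_K)$ assigns service times $\tau(v)\in[e_v,l_v]$ such that

$$\tau(v_{j+1})-\tau(v_j)\ge t_{v_jv_{j+1}},\qquad \tau(d_i)-\tau(p_i)\le r_i\tag{2}$$

for all $j<K$ and all customers $i$ on the path. A *route path* is a path that has a schedule and respects the capacity.

The depots impose no constraints. In particular, route duration is not limited.

**Definition 2 (Fragment, Restricted Fragment).** A *fragment* is a nonempty route path on which the vehicle is empty only after the last location. A *restricted fragment* is a maximal run of pickups in a route path and the maximal run of deliveries that follows it, together with the customers on board before and after.

**Definition 3 (Random Instance).** Customers are the points $(x,\theta)$ of a Poisson process on $\mathbb R\times\Theta$ with intensity $\lambda\,dx\,\mu(d\theta)$, where $\mu$ is a probability measure. The *type* $\theta$ measurably determines the customer's sites, load, ride limit, and windows relative to the *reference time* $x$. There are constants $\Delta,\sigma>0$ such that the following hold.

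1. Both windows of a customer lie in $[x,x+\Delta]$.
2. Travel times between distinct locations depend measurably on the types alone, satisfy the triangle inequality, and are at least $\sigma$.
3. Each customer can be served alone.

The instance with horizon $H$ consists of the $n$ customers with $x\in[0,H)$.

We let $H\to\infty$ through multiples of $\Delta$, so that $n/H\to\lambda$ almost surely (a.s.). Write $N_H$ for the number of fragments, $S_H$ for the number of distinct customer sets of fragments, and $R_H$ for the number of restricted fragments. Some results use the following special case.

**Definition 4 (Pickup-Window Model).** A customer is of *$(W,r)$ form* if its pickup window is $[x,x+W]$, its ride limit is $r$, and its delivery window is $[x,x+W+r]$, which is never binding. In the *pickup-window model*, all customers have this form.

By the triangle inequality, deleting customers from a route path leaves a route path with the inherited schedule. We call this *restriction*. We also use two standard facts about Poisson processes (Last and Penrose 2017). The Mecke formula says that the expected number of ordered $k$-tuples of distinct points with a given property is the $k$-fold intensity measure of that property. Harris's inequality says that increasing events are nonnegatively correlated.

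**Proposition 1.** *At every rate, a.s.,*

$$1\le\liminf\frac{R_H}{n}\le\limsup\frac{R_H}{n}\le\sum_{k=1}^{Q}k^2(k!)^2\frac{(\lambda\Delta)^{k-1}}{(k-1)!}.$$

**Proof.** Each $(p_i,d_i)$ is a restricted fragment. Conversely, every restricted fragment arises in one of $k^2$ ways by trimming a route path of $k\le Q$ pickups followed by $k$ deliveries (Rist and Forbes 2021, proposition 1). These $k$ customers are on board together, so their reference times lie within $\Delta$ of each other. By the ergodic theorem, the number of such sets per customer tends to $(\lambda\Delta)^{k-1}/(k-1)!$. Each set has at most $(k!)^2$ orders. □

## 3. Counting Fragments

In the proofs of this section, the unit of time is chosen so that $\Delta=1$. A schedule serves at most $M=\lfloor1/\sigma\rfloor+1$ locations in a closed interval of length one. Put $C=2^{M+1}$.

For an integer $j$, *block $j$* consists of the customers with $x\in[j,j+1)$. Let $Y_j$ be the number of route paths on block $j$, including the empty path. Such a path has at most $2M$ locations. Hence $Y_j$ is bounded by a polynomial in a Poisson variable and has finite moments of all orders.

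### 3.1. Crossings

**Lemma 1.** *For any time $b$, at most $C$ route paths have given restrictions to the customers with $x<b$ and to those with $x\ge b$.*

**Proof.** Fix a schedule, and label each location L or R according to its customer's side. Locations served before $b$ have label L, and those served after $b+1$ have label R. The labels therefore read $\mathrm L^i\omega\,\mathrm R^j$ with $|\omega|\le M$. The word $\omega$ and the two restrictions determine the path. □

Customer $i$ is *on board at time $t$* if $\tau(p_i)<t<\tau(d_i)$. Its reference time then lies in $(t-1,t)$. In a fragment, someone is on board at every time strictly between the first and last services.

**Definition 5 (Crossing).** For integers $a<b$, a *crossing* of $[a,b)$ is a route path on blocks $a,\ldots,b-1$ that has a schedule with someone on board at every time in $[a+1,b]$.

Let $Z(a,b)$ count the crossings of $[a,b)$. Put $Z(a,a)=1$ and $Z_m=Z(0,m)$. Let $F(a,b)$ count the fragments whose earliest block is $a$ and whose latest block is $b-1$. Then

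$$N_H=\sum_{0\le a<b\le H}F(a,b).$$

Both $Z(a,a+1)$ and $F(a,a+1)$ are at most $Y_a$.

**Lemma 2.** *The following inequalities hold:*

$$Z(a,c)\le C\,Z(a,b)Z(b,c)\qquad(a\le b\le c),\tag{3}$$

$$F(a,b)\le C^2\,Y_a\,Z(a+1,b-1)\,Y_{b-1}\qquad(b\ge a+2),\tag{4}$$

$$Z(a,b)\le Y_aF(a,b)Y_{b-1},\qquad \mathbb EZ(a,b)\le(\mathbb EY_0)^2\,\mathbb EF(a,b)\qquad(b>a).\tag{5}$$

**Proof.** For $a<b<c$, a crossing of $[a,c)$ restricts to crossings of $[a,b)$ and $[b,c)$, because anyone on board at time $t$ has $x\in(t-1,t)$. Lemma 1 gives (3).

A fragment counted by $F(a,b)$ starts before time $a+2$ and ends after time $b-1$. If $b\ge a+3$, its restriction to $[a+1,b-1)$ is therefore a crossing. If $b=a+2$, that restriction is empty. Two applications of Lemma 1 give (4).

Now split a scheduled crossing of $[a,b)$ into its consecutive fragments. One of them covers all of $[a+1,b]$. It contains the customers on board at times $a+1$ and $b$, so it is counted by $F(a,b)$. The earlier fragments end before $a+1$ and use only block $a$. The later ones start after $b$ and use only block $b-1$. This proves the first part of (5). The three pieces have disjoint customers, and by the Mecke formula the expected number of such disjoint triples is the product of the three expectations. This proves the second part. □

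### 3.2. Moments

We use the convention $0^0=0$, so that $\mathbb EZ_m^0=\mathbb P(Z_m>0)$.

**Proposition 2.** *For $s\ge0$, the limit $\psi(s)=\lim_m m^{-1}\log\mathbb EZ_m^s$ exists in $[-\infty,\infty)$, and*

$$\mathbb EZ_m^s\ge C^{-s}e^{m\psi(s)},\qquad\psi(s)\le\log\mathbb E(CY_0)^s,\qquad\mathbb P(Z_m>0)\le\exp(-me^{-\lambda}).\tag{6}$$

*There is $\lambda_c\in(0,\infty]$ such that $\psi(1)<0$ for $\lambda<\lambda_c$, and*

$$\log(\lambda/\lambda_c)\le\psi(1)\le M\log(\lambda/\lambda_c)\qquad\text{for }\lambda\ge\lambda_c.\tag{7}$$

*For $\lambda\ge\lambda_c$, the function $\psi$ is finite, convex and continuous, and it has a unique zero $\kappa\in(0,1]$. Moreover, $\kappa<1$ exactly when $\lambda>\lambda_c$.*

**Proof.** The two counts on the right of (3) are independent, so $C^s\mathbb EZ_m^s$ is submultiplicative. Fekete's lemma gives the limit and the first two bounds in (6). A crossing of $[0,m)$ needs a customer from each of its $m$ blocks, which gives the third. In particular, $\psi(0)\le-e^{-\lambda}$.

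A crossing of $[0,m)$ has between $m$ and $Mm$ customers. By the Mecke formula,

$$\mathbb EZ_m=\sum_{k=m}^{Mm}\alpha_{m,k}\lambda^k,$$

where the coefficients are nonnegative and independent of $\lambda$. If $\psi(1)=-\infty$ at one rate, this holds at every rate, and we set $\lambda_c=\infty$. Otherwise, multiplying $\lambda$ by $u>1$ raises $\psi(1)$ by between $\log u$ and $M\log u$. Then $\psi(1)$ vanishes at exactly one rate $\lambda_c$, and (7) follows.

The function $\psi$ is convex by Hölder's inequality, and it is nondecreasing because $Z_m$ is an integer. If $\psi(1)$ is finite, then $2\psi(1)\le\psi(0)+\psi(2)$ shows that $\psi(0)$ is finite. A finite, convex, nondecreasing function on $[0,\infty)$ is continuous. The claims about $\kappa$ follow from $\psi(0)<0\le\psi(1)$. □

The next lemma turns the zero of $\psi$ into a tail estimate that holds at every large scale. It needs no way of joining two fragments into one.

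**Lemma 3.** *Let $\lambda\ge\lambda_c$ and $0<\varepsilon<1/2$. For all large $y$, with $m=\lceil2e^\lambda\log y\rceil$,*

$$\mathbb P\Big(\max_{1\le j\le m}Z_j\ge y\Big)\ge y^{-\kappa-2\varepsilon}.$$

**Proof.** Choose $s\in(0,\kappa)$ with $2e^\lambda\psi(s)\ge-\varepsilon$. Since $\psi(s)<0$, the constant $K=\sup_j\mathbb EZ_j^s$ is finite. By (6), $\mathbb EZ_m^s\ge cy^{-\varepsilon}$ for some constant $c>0$.

Let $\nu$ be the first $j$ with $Z_j\ge y$. By (6),

$$\mathbb E[Z_m^s;\nu>m]\le y\,\mathbb P(Z_m>0)\le1/y.$$

On the event $\nu=j\le m$, two applications of (3) give $Z_m\le C^2y\,Y_{j-1}Z(j,m)$. The event and $Y_{j-1}$ depend only on blocks before $j$, so they are independent of $Z(j,m)$. Hence

$$\mathbb E[Z_m^s;\nu\le m]\le C^2Ky^s\,\mathbb E[Y_{\nu-1};\nu\le m]\le C^2Ky^s\big(y^\varepsilon\,\mathbb P(\nu\le m)+m\,\mathbb E[Y_0;Y_0>y^\varepsilon]\big).$$

The last expectation decays faster than any power of $y$. Combining the estimates gives

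$$cy^{-\varepsilon}\le C^2Ky^{s+\varepsilon}\,\mathbb P(\nu\le m)+O(1/y).$$

The claim follows because $s<\kappa$. □

### 3.3. The Threshold

**Theorem 1.** *In every model satisfying Definition 3, the following hold.*

1. *If $\lambda<\lambda_c$, then $N_H/n$ converges a.s. to a finite constant.*
2. *If $\lambda=\lambda_c<\infty$, then a.s. $N_H/n\to\infty$ and $N_H=n^{1+o(1)}$.*
3. *If $\lambda>\lambda_c$, then a.s. $N_H=n^{\gamma+o(1)}$, where $\gamma=1/\kappa>1$. However, $\mathbb EN_H$ grows exponentially in $H$.*

*The same statements hold for $S_H$, with a threshold $\lambda_s\ge\lambda_c$ and an exponent $\gamma_s\le\gamma$.*

**Proof.** Put $X_a=\sum_{b>a}F(a,b)$. By (4)–(6),

$$\mathbb EX_0<\infty\quad\Longleftrightarrow\quad\lambda<\lambda_c.\tag{8}$$

For every fixed $L$,

$$\sum_{0\le a\le H-L}\ \sum_{a<b\le a+L}F(a,b)\le N_H\le\sum_{0\le a<H}X_a.$$

The summands are stationary functions of independent blocks. The ergodic theorem, followed by $L\to\infty$, gives $N_H/H\to\mathbb EX_0$ a.s. This proves statement 1 and the first part of statement 2. For $\lambda>\lambda_c$, the same bounds (4)–(6) give $\mathbb EN_H=e^{H\psi(1)+o(H)}$.

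For the upper bound on $N_H$, let $\lambda\ge\lambda_c$ and $0<s<\kappa$. Since $s<1$ and $\psi(s)<0$, inequality (4) yields

$$\mathbb EN_H^s\le\sum_{0\le a<b\le H}\mathbb EF(a,b)^s=O(H).$$

Thus $\mathbb P(N_H>H^{1/s+\varepsilon})=O(H^{-s\varepsilon})$. Apply the Borel–Cantelli lemma along powers of two, and use the monotonicity of $N_H$ in between. Letting $s\uparrow\kappa$ gives $N_H\le H^{1/\kappa+o(1)}$ a.s.

For the lower bound, take $y=H^{1/(\kappa+3\varepsilon)}$ and let $m$ be as in Lemma 3. The horizon contains $\lfloor H/m\rfloor$ disjoint stretches of $m$ blocks. The probability that none of them contains an interval $[a,b)$ with $Z(a,b)\ge y$ is at most

$$\exp\big(-\lfloor H/m\rfloor\,H^{-(\kappa+2\varepsilon)/(\kappa+3\varepsilon)}\big),$$

which is summable in $H$. Also, $\max_{0\le j<H}Y_j\le H^\varepsilon$ eventually a.s., because all moments of $Y_0$ are finite. By (5), a.s. for all large $H$ some $F(a,b)$ within the horizon is at least $yH^{-2\varepsilon}$. Letting $\varepsilon\downarrow0$ completes statements 2 and 3.

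Finally, let $Z$ and $F$ count customer sets instead of paths, and keep $Y_j$ unchanged. Lemma 2 still holds, because a set is the union of its parts. The expansion in powers of $\lambda$ also holds, so all later arguments apply unchanged. The comparisons follow from $S_H\le N_H$. □

The proof shows that, above the threshold, a single stretch of length $O(\log n)$ carries $n^{\gamma-o(1)}$ fragments. The exponential mean comes from instances that are exponentially unlikely.

### 3.4. The Size of the Exponent

**Definition 6 (Local Class).** A *local class* is a set of types of probability $\beta>0$ whose customers have unit load and $(W,r)$ form, and among whose locations all travel times are at most some $\delta<r/3$.

For example, customers whose trips lie within a small part of a city form such a class, provided service times are short enough.

**Lemma 4.** *Let $Q\ge2$, and let customers $1,\ldots,k$ belong to a local class. If there are times $\tau_i\in[x_i,x_i+W]$ with $2\delta\le\tau_{i+1}-\tau_i\le r-\delta$, then the path (1) is a fragment.*

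**Proof.** Serve $p_i$ at time $\tau_i$. Serve $d_i$ at $\tau_{i+1}+\delta$ for $i<k$, and $d_k$ at $\tau_k+2\delta$. □

**Theorem 2.**

1. *If $\lambda_c<\infty$, then $\gamma(\lambda)-1=\Theta(\lambda-\lambda_c)$ as $\lambda\downarrow\lambda_c$.*
2. *If $Q\ge2$ and there is a local class, then $\lambda_c\le\lambda_s<\infty$ and*

$$\beta(W+r-3\delta)\le\liminf_{\lambda\to\infty}\frac{\log\gamma_s(\lambda)}{\lambda}\le\limsup_{\lambda\to\infty}\frac{\log\gamma(\lambda)}{\lambda}\le\Delta.$$

**Proof.** Convexity gives

$$0=\psi(\kappa)\le(1-\kappa)\psi(0)+\kappa\psi(1),\qquad\psi(1)\le\frac{1-\kappa}{2-\kappa}\,\psi(2).$$

Together with (6) and (7), these imply, for $\lambda>\lambda_c$,

$$\frac{\log(\lambda/\lambda_c)}{\log\mathbb E(CY_0)^2}\le\gamma-1\le Me^\lambda\log(\lambda/\lambda_c).$$

This proves statement 1. It also proves the upper bound in statement 2 once we know that $\lambda_s<\infty$.

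Put $g=W+r-3\delta\le1$, $C_1=C\,(2M)!$ and $h=M+4C_1$. Call a stretch of $m$ blocks *rich* if each of its subintervals of length $g$ contains the reference times of at least $h$ local customers. We first show that a rich stretch, say $[0,m)$, contains many customer sets of fragments.

Choose a local customer with $x_1\in[1,2]$ and set $\tau_1=x_1$. Given $\tau_i$, choose an unused local customer with

$$x_{i+1}\in[\tau_i+2\delta-W,\ \tau_i+r-\delta],$$

and set $\tau_{i+1}=\max\{x_{i+1},\tau_i+2\delta\}$. The displayed interval has length $g$, and it lies in $[0,m)$ for $i\le m-3$. Any customer in it that is already used has its pickup time in $[\tau_i-1,\tau_i]$, so there are at most $M$ such customers. Lemma 4 therefore gives at least $(4C_1)^{m-3}$ fragments. By Lemma 1, at most $C_1^m$ of them share a customer set. For large $m$, there are thus at least $2^m$ sets.

Now fix $\eta\in(0,g)$. A stretch is rich if, inside it, every interval of length $g-\eta$ that starts on a grid of mesh $\eta$ contains $h$ local customers. There are at most $2m/\eta$ such intervals. Each fails with probability

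$$\varepsilon_\lambda=e^{-(1+o(1))\beta\lambda(g-\eta)}\qquad(\lambda\to\infty).$$

For large $\lambda$, Harris's inequality shows that a stretch is rich with probability at least $e^{-\xi m}$, where $\xi=4\varepsilon_\lambda/\eta$. Take $m=\lfloor(\log H)/(2\xi)\rfloor$. Then a.s., for all large $H$, one of the $\lfloor H/m\rfloor$ disjoint stretches is rich. Hence

$$\liminf_{H\to\infty}\frac{\log S_H}{\log H}\ge\frac{\log2}{2\xi}.$$

For large $\lambda$ this exceeds one, so Theorem 1 gives $\lambda>\lambda_s$ and $\gamma_s\ge(\log2)/(2\xi)$. Let $\lambda\to\infty$ and then $\eta\downarrow0$. □

In the pickup-window model with unit loads, $Q\ge2$ and short travel times, the two bounds nearly agree. The exponent is then roughly $e^{\lambda(W+r)}$ at high rates.

## 4. Locating the Threshold

A *pattern* of size $k$ is an ordering of $p_1,\ldots,p_k,d_1,\ldots,d_k$ in which the pickups appear in index order, each precedes its delivery, and the vehicle is empty only at the end. For $k$ independent types, put

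$$a_k=\sum_{\text{patterns}}\mathbb E\,\mathrm{vol}\{(x_2,\ldots,x_k):\text{the pattern is a fragment when }x_1=0\}.$$

By the Mecke formula and translation invariance, the mean number of fragments per unit time is $\sum_ka_k\lambda^k$. By (8), this series converges exactly when $\lambda<\lambda_c$.

We repeatedly use the following identities. For a nonempty interval $J$,

$$\mathrm{vol}\{x:J\cap[x,x+W]\ne\emptyset\}=|J|+W,\qquad\int\big|J\cap[x,x+W]\big|\,dx=W|J|.\tag{9}$$

### 4.1. Wide Windows

For $k$ independent types, let $b_k$ be the expected number of patterns that respect the capacity and admit times satisfying (2). Windows are ignored, so $\rho=\limsup b_k^{1/k}$ does not depend on $W$. We read $1/0$ as $\infty$.

**Theorem 3.** *In the pickup-window model with $W>0$,*

$$\frac1{\rho\varphi}\le\lambda_c\le\frac1{\rho W},\qquad\text{where }\varphi=W+\frac r2+\sqrt{Wr+\frac{r^2}4}.$$

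*In particular, $\lambda_cW\to1/\rho$ as $W\to\infty$. The upper bound holds in any model in which each customer has one window of width $W$, at either end of the trip, and the other window is never binding.*

**Proof.** Fix types and a pattern counted by $b_k$, and fix times satisfying (2). Translate these times so that customer 1 meets its window. Each other reference time can then range over an interval of length $W$. Hence $a_k\ge W^{k-1}b_k$.

Conversely, consecutive pickups of a fragment are at most $r$ apart, because someone is on board at both. Thus the $k$th pickup time lies in $I_k$, where

$$I_1=[0,W],\qquad I_{k+1}=(I_k+[0,r])\cap[x_{k+1},x_{k+1}+W].$$

Let $V_k$ be the volume of the set of $(x_2,\ldots,x_k)$ with $I_k\ne\emptyset$, and let $U_k$ be the integral of $|I_k|$ over that set. By (9),

$$V_{k+1}=(r+W)V_k+U_k,\qquad U_{k+1}=WrV_k+WU_k.$$

This recursion has trace $r+2W$ and determinant $W^2$, so its largest eigenvalue is $\varphi$. Therefore $a_k\le b_kV_k=O(b_k\varphi^k)$. □

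The constant $\rho$ has an explicit limit when ride times are generous. Let $A$ be the symmetric tridiagonal $Q\times Q$ matrix with zero diagonal and off-diagonal entries $\sqrt2,\ldots,\sqrt Q$. Let $\rho_Q$ be the square of its largest eigenvalue. For $Q=2,\ldots,6$, the values are $2$, $5$, $8$, $11$ and approximately $14.05$.

**Proposition 3.** *Let $Q\ge2$. Then $\rho\le\rho_Q$. With unit loads, a common ride limit $r$ and travel times at most $\delta$, we have $\rho\to\rho_Q$ as $r/\delta\to\infty$.*

**Proof.** We use the classical encoding of pairings by weighted walks (Flajolet 1980). Between the first and last locations, the number on board performs a closed walk on $\{1,\ldots,Q\}$ starting at 1. A downward step from level $j$ offers $j$ choices of delivery. There are consequently $(A^{2k-2})_{11}$ patterns with at most $Q$ customers on board, which gives $\rho\le\rho_Q$.

For the converse, concatenate segments of the following form: a weighted closed walk of length $2j$, then a new pickup, then the delivery of the customer already on board. Every ride spans at most $2j+3$ moves. If $r\ge(2j+3)\delta$, it follows that $\rho\ge((A^{2j})_{11})^{1/(j+1)}$, which tends to $\rho_Q$. □

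Thus, with capacity six, unit loads, generous ride limits and much wider windows, the transition occurs at only about $1/14$ of a customer per window width.

**Example.** Consider parameters modeled on the extended B instances used by Rist and Forbes (2021). Sites are independent and uniform in a square of side 20, with Euclidean travel times in minutes. Loads are uniform on $\{1,\ldots,6\}$ and equal the service times, and $Q=6$. Each customer has one window of width 30 and may ride for 45 minutes after boarding.

The path (1) is feasible without windows if all loads are at most 3 and all legs are at most 13. With $z=13/20$, one leg is this short with probability

$$u=\pi z^2-\tfrac83z^3+\tfrac12z^4>0.684.$$

The inequality of Blakley and Roy (1965) states that $\langle1,K^j1\rangle\ge\langle1,K1\rangle^j$ for a symmetric nonnegative kernel $K$ on a probability space. It gives $b_k\ge2^{-k}u^{2k-1}$, and so $\rho\ge u^2/2$. By Theorem 3, $\lambda_c$ is less than 8.6 customers per hour. This is only an upper bound, but it places the transition at a practical level of demand.

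### 4.2. Capacity Two

Suppose that all travel times between distinct locations equal $\sigma<r/3$. Put $w=\lambda W$ and $u_i=r-(2i+3)\sigma$. For $h\in\{-1,0,1\}$, define the finite sums

$$g_h=\sum_{i\ge0:\,u_i\ge0}\ \sum_{j=0}^i\binom ij w^{i-j}\frac{(\lambda u_i)^{j+h}}{(j+h)!}.$$

Here $0^0=1$, and terms with $j+h<0$ are omitted. Let

$$\mathbf T(\lambda)=\begin{pmatrix}g_1+wg_0&g_0+wg_{-1}\\ wg_1&wg_0\end{pmatrix}.$$

**Theorem 4.** *Consider the pickup-window model with $Q=2$, unit loads and all travel times equal to $\sigma<r/3$. Then $\lambda_c$ is the unique rate at which $\mathbf T(\lambda)$ has spectral radius one. As $\sigma\downarrow0$, it converges to the unique solution with $0\le\lambda W<1/2$ of*

$$\lambda r=(1-\lambda W)\log\frac{2(1-\lambda W)^2}{1-2\lambda^2W^2}.\tag{10}$$

**Proof.** Each pickup after the first is followed immediately by a delivery. Call a customer other than the first *nested* if that delivery is its own, and call all remaining customers *carriers*. A *stage* runs from the pickup of one carrier to the pickup of the next. A pattern is determined by the number of customers nested in each carrier's ride.

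We may serve every delivery exactly $\sigma$ after the preceding location. Every stage except the first then imposes two conditions on the pickup times: consecutive pickups are at least $2\sigma$ apart, and the two carriers are picked up at most $r-\sigma$ apart.

Consider all finite sequences of stages, including the empty sequence, with these conditions imposed on every stage. Give a sequence with $k$ customers the weight $\lambda^{k-1}$ times the volume of its feasible reference times, with $x_1=0$. Let $G$ be the total weight.

Each feasible sequence yields a fragment, so $\lambda G\le\sum_ka_k\lambda^k$. Conversely, take a fragment with at least two carriers. Delete the customers picked up before the second carrier and those picked up after the last carrier. What remains is a feasible sequence. Only boundedly many customers are deleted, and each has a reference time within $W+r$ of one of these two carriers. Fragments with one carrier have bounded size. Hence $\sum_ka_k\lambda^k$ is finite exactly when $G$ is.

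Subtract $2\sigma(j-1)$ from the $j$th pickup time and from the corresponding reference time. A stage with $i$ nested customers then imposes

$$\tau\le\tau_1\le\cdots\le\tau_i\le\tau'\le\tau+u_i,\tag{11}$$

where $\tau$ and $\tau'$ are the pickup times of its carriers. Suppose that the earlier stages allow exactly the values $\tau\in I$, where $I$ is an interval of length $\ell$. Let $P$ be the polytope of vectors $(\tau_1,\ldots,\tau_i,\tau')$ that satisfy (11) for some $\tau\in I$.

The projection of $P$ onto any $j\ge1$ coordinates has volume

$$v_j=\frac{u_i^j}{j!}+\ell\,\frac{u_i^{j-1}}{(j-1)!}.$$

The first term covers the case in which the smallest coordinate lies to the right of $I$, and the second the case in which it lies in $I$. Set $v_0=1$.

Given the reference times of the nested customers, let $J$ be the interval of possible values of $\tau'$, before its own window is imposed. Let $A_i$ be the volume of reference times with $J\ne\emptyset$, and let $B_i$ be the integral of $|J|$. Then $B_i$ is the volume of $P+([-W,0]^i\times\{0\})$, and $A_i$ is the volume of the projection of this set onto the first $i$ coordinates.

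Adding a coordinate segment of length $W$ to a convex set raises its volume by $W$ times the volume of its projection along that segment. Applying this $i$ times gives

$$A_i=\sum_{j=0}^i\binom ijW^{i-j}v_j,\qquad B_i=\sum_{j=0}^i\binom ijW^{i-j}v_{j+1}.$$

Consequently,

$$\sum_i\lambda^iA_i=g_0+\lambda\ell g_{-1},\qquad\sum_i\lambda^{i+1}B_i=g_1+\lambda\ell g_0.$$

Both expressions are affine in $\ell$, so two quantities suffice to carry the recursion. Let $V_t$ be the weight of the sequences with $t$ stages. Let $U_t$ be the integral of $\lambda\ell$ against that weight, where $\ell$ now refers to the last carrier. Imposing the new carrier's window through (9) gives

$$\binom{V_{t+1}}{U_{t+1}}=\mathbf T(\lambda)\binom{V_t}{U_t},\qquad\binom{V_0}{U_0}=\binom1w.$$

If $W>0$, the matrix is positive. If $W=0$, then $V_t=g_1^t$ and the spectral radius is $g_1$. In both cases, $G=\sum_tV_t$ is finite exactly when the spectral radius is below one. That radius increases continuously and strictly from zero to infinity with $\lambda$, which proves the first claim.

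Now let $\sigma\downarrow0$, assume $w<1$, and put $z=\lambda r/(1-w)$. Since $\sum_{i\ge j}\binom ijw^{i-j}=(1-w)^{-j-1}$, monotone convergence gives

$$g_1\uparrow e^z-1,\qquad g_0\uparrow\frac{e^z}{1-w},\qquad g_{-1}\uparrow\frac{e^z}{(1-w)^2}.$$

The limiting matrix satisfies

$$\det(\mathbf I-\mathbf T)=2-e^z\,\frac{1-2w^2}{(1-w)^2}.$$

Its spectral radius is strictly increasing in $\lambda$ and equals one at the first zero of this determinant. That zero solves (10). The solution with $w<1/2$ is unique, because the right-hand side of (10) decreases from $\log2$ to $0$ as $w$ goes from $0$ to $1/2$. The thresholds converge because the spectral radii converge pointwise to a strictly increasing limit. □

## 5. Dominating Fragments

One fragment can dominate another only if both visit the same locations. At least $S_H$ fragments therefore survive any domination rule, and Theorem 2 shows that domination cannot remove the transition when $Q\ge2$ and a local class exists. It can, however, move the transition a long way.

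Let $\lambda^*(W,r)$ be the smallest positive root of the polynomial

$$1+\sum_{j\ge1}\frac{(-\lambda)^j}{j!}\big(W+(2-j)r\big)_+^{\,j},\tag{12}$$

where $(a)_+=\max\{a,0\}$. The proof below shows that this root exists.

**Theorem 5.** *In the pickup-window model, for every capacity and every distribution of types,*

$$\lambda_s\ge\lambda^*(W,r)\ge\frac1{er},$$

*and $\lambda^*(W,r)\to1/(er)$ as $W\to\infty$. If $Q\ge2$, loads are one and all travel times are at most $\delta<r/3$, then also*

$$\lambda_s\le\frac r{r-3\delta}\,\lambda^*(W,r).$$

**Proof.** For independent types, let $s_k$ be the expected volume of reference times $0=x_1\le\cdots\le x_k$ for which the $k$ customers are the customer set of a fragment. As in Section 4, $\lambda_s$ is the radius of convergence of $\sum_ks_k\lambda^k$.

Sort the pickup times of such a fragment. The $j$th smallest lies in $[x_j,x_j+W]$, and consecutive ones differ by at most $r$. Hence

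$$x_j-x_i\le W+(j-i)r\qquad\text{for all }i<j.\tag{13}$$

Let $c_k(W,r)$ be the volume of the sorted vectors satisfying (13). Then $s_k\le c_k(W,r)$.

To evaluate $c_k$, put $\zeta_j=\max_{i\le j}\{x_j-x_i-(j-i)r\}$. These numbers obey the queueing recursion of Lindley (1952),

$$\zeta_1=0,\qquad\zeta_{j+1}=(\zeta_j+x_{j+1}-x_j-r)_+,$$

and (13) says that all $\zeta_j\le W$. Therefore $c_k=(\mathcal K^{k-1}1)(0)$, where

$$(\mathcal Kf)(\zeta)=\int_{\zeta-r}^Wf\big((v)_+\big)\,dv\qquad(0\le\zeta\le W).$$

Let $y$ equal 1 on $[-r,0]$ and satisfy $y'(t)=-\lambda y(t-r)$ for $t>0$. Integrating over successive intervals of length $r$ gives

$$y(t)=1+\sum_{j\ge1}\frac{(-\lambda)^j}{j!}\big(t-(j-1)r\big)_+^{\,j},$$

so $y(W+r)$ is the polynomial (12). The differential equation also gives

$$\lambda(\mathcal Ky)(\zeta)=y(\zeta)-y(W+r).$$

Take the least $\lambda$ for which $y$ has a zero in $[0,W+r]$. It exists by compactness, since $y(r)=1-\lambda r$, and it is positive. At this rate, $y\ge0$ on $[0,W+r]$ by continuity. The derivative at the first zero is negative, so that zero must be $W+r$. This rate is therefore $\lambda^*$, and $y$ is a strictly positive eigenfunction of $\mathcal K$ on $[0,W]$ with eigenvalue $1/\lambda^*$. Bounding the constant function 1 above and below by multiples of $y$ gives $c_k=\Theta((\lambda^*)^{-k})$. Hence $\lambda_s\ge\lambda^*$.

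Taking $i=1$ and $j=k$ in (13) gives

$$c_k\le\frac{(W+(k-1)r)^{k-1}}{(k-1)!},$$

and so $\lambda^*\ge1/(er)$. Conversely, suppose $W\ge2mr$, and split the gaps $x_{j+1}-x_j$ into consecutive groups of $m$. If each group has sum at most $mr$, then (13) holds. Thus $1/\lambda^*\ge mr/(m!)^{1/m}$, which tends to $er$ as $m\to\infty$.

For the upper bound on $\lambda_s$, take a vector counted by $c_k(W,r-3\delta)$ and lengthen each gap by $2\delta$. The new vector satisfies (13) with $r-\delta$ in place of $r$. Define

$$\tau_j=\min_{i\le j}\{x_i+W+(j-i)(r-\delta)\}.$$

Then $\tau_j\in[x_j,x_j+W]$ and $\tau_{j+1}=\min\{x_{j+1}+W,\ \tau_j+r-\delta\}$. It follows that $2\delta\le\tau_{j+1}-\tau_j\le r-\delta$, and Lemma 4 applies. With $\vartheta=1-3\delta/r$, monotonicity and scaling give

$$s_k\ge c_k(W,\vartheta r)\ge c_k(\vartheta W,\vartheta r)=\vartheta^{k-1}c_k(W,r).$$

Hence $\lambda_s\le\lambda^*/\vartheta$. □

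The constant $1/e$ is the classical oscillation threshold of the delay equation used in the proof (Győri and Ladas 1991). Table 1 compares the two thresholds. Wide windows drive $\lambda_c$ to zero, whereas $\lambda_s$ stays bounded away from zero. Between the thresholds, the superlinear growth comes entirely from different orders of the same customers.

**Table 1.** Thresholds in the Pickup-Window Model with $Q=2$, Unit Loads, and Equal Travel Times Tending to Zero

| $W/r$ | 0 | 1/2 | 1 | 2 | $\to\infty$ |
|---|---|---|---|---|---|
| $\lambda_cr$, from (10) | 0.693 | 0.327 | 0.225 | 0.143 | 0 |
| $\lambda_sr$, from (12) | 1 | 0.708 | 0.586 | 0.482 | 0.368 |

When travel times and costs are uniform, an existing rule nearly attains the bound $S_H$. Write $E_f$ for the earliest finishing time of a fragment $f$ and $L_f$ for its latest starting time. By theorem 1 of Rist and Forbes (2021), $f$ dominates $g$ if they have the same locations and endpoints, $f$ has no greater cost or total travel time, $E_f\le E_g$, and $L_f\ge L_g$.

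**Proposition 4.** *Suppose that all travel times between distinct locations equal $\sigma$ and all travel costs are equal. Then a.s. this rule, with ties broken arbitrarily, leaves $O(S_H\log^4n)$ fragments.*

**Proof.** The time $E_f$ is the length of a longest simple path to the last location in the graph of the scheduling constraints. Such a path starts at some location $v$ with value $e_v$. It moves forward one location at a time or backward along a ride constraint. A backward move would force it to revisit a location before reaching the end, so none occurs. For a set of $k$ customers, $E_f$ is therefore one of at most $4k^2$ numbers $e_v+j\sigma$.

Among fragments with the same set, endpoints and value of $E_f$, one with the largest $L_f$ dominates the others. At most $4k^4$ fragments survive per set. By (4), (6) and the Borel–Cantelli lemma, a.s. every fragment spans $O(\log H)$ blocks. Each block contributes at most $M$ customers, so $k=O(\log n)$. □

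## 6. Conclusion

In random instances with bounded windows, positive service times and unlimited route duration, restricted fragments reduce the order of the enumeration exactly when demand is at or above a critical rate. Below that rate, they save at most a constant factor. Above it, they replace $n^{\gamma+o(1)}$ fragments by $\Theta(n)$ objects. With pickup windows and a common ride limit, the threshold for fragments falls like $1/W$ whenever it is finite, whereas the threshold for customer sets never falls below $1/(er)$.

These results are asymptotic, and we have run no computational experiments. They count fragments only, and not the arcs or cuts that a formulation also needs. At high rates, the power law should be visible only on horizons long enough to contain gaps in demand. An exact value of $\lambda_c$ for capacities above two remains open, as does the threshold for undominated fragments under general travel times.
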